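# How Much Does Dynamic Network Intervention Save? Budget Gaps for Linear Hawkes Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

An excitatory point process on a network can be contained by closing a fixed set of edges, or by a policy that keeps changing which edges are closed. We study how much budget the second option can save for linear Hawkes processes. The *gap* is the worst-case budget factor, over directed $N$-node networks with edge costs, that a fixed cut needs in order to bring the spectral radius below $\Lambda>1$ when a time-varying schedule can stabilize the process.

For the exponential kernel the gap is $(1+o(1))\log N/\log\Lambda$, and a suitable cut is the union of the schedule's own actions at a few random times. More generally, let the kernel $\varphi$ be the density of an exponential time plus an independent latency with an exponential moment. For fixed $\Lambda$, the gap is then the Laplace exponent $-\log\int e^{-Nt}\varphi(t)\,dt$, up to polylogarithmic factors. In this class it is $\Theta(\log N)$ for gamma kernels, $\Theta(N)$ when the latency is bounded away from zero, and $O(1)$ for symmetric weights and costs. These orders also hold against arbitrary feedback policies, provided influence weights are at most a constant times the baseline rates.

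## 1 Introduction

A health authority that can suspend only a few transport links has two options. It can choose the links once, or it can revise the choice as an outbreak moves. A traffic operator faces the same decision. Song, Ren and Li (2024) pursue the second option: they model event flows as excitatory point processes and learn policies that delete a budgeted set of edges at every step. Such policies are expensive to learn and to operate, so one would like to know what they can gain over a fixed cut.

Existing guarantees do not say. The theorem of Song et al. bounds the error of a mean-field estimator when the influence matrix has spectral radius below one. It does not compare policies, and it excludes the networks that need an intervention in order to be stable. Switching can stabilize a positive linear system even when every constant mixture of its modes fails (Blanchini et al., 2012), so averaging a policy over time is not a general solution. Closing every edge that the policy ever closes may delete the whole network.

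We answer the question for linear Hawkes processes, without assuming that the uncontrolled process is stable. The answer depends on the *timing* of excitation, even though stability under a fixed cut does not depend on timing at all. Fixed cuts are allowed a slack factor $\Lambda>1$ throughout. Our contributions are:

- For exponential and Erlang kernels, we show that the union of $O(\log N)$ sampled actions replaces a stabilizing schedule. Up to the slack, it also matches the schedule's event rate at every node.
- We construct a travelling closure which shows that this number is optimal, including its leading constant.
- For an exponential time plus a light-tailed latency, we identify the gap, up to polylogarithmic factors, with the kernel's Laplace exponent at $N$. It is bounded when weights and costs are symmetric. Both results cover feedback policies when weights are bounded relative to baselines.
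- For kernels with super-exponential tails, we show that the gap for schedules is exactly $N$.

Appendix A discusses earlier work. Appendices C–E contain the proofs.

## 2 Preliminaries

**Environment.** A network has $N\ge2$ nodes, baseline rates $\mu_i>0$, influence weights $W_{ij}\ge0$ from $j$ to $i$, and edge costs $c_{ij}>0$. Loops are allowed. For an edge set $S$, write $c(S)$ for its cost and $W_S$ for $W$ with the entries in $S$ set to zero. The kernel $\varphi$ is a bounded probability density on $(0,\infty)$ with distribution function $\Phi$. Its Laplace exponent
$$\Psi(s)=-\log\int_0^\infty e^{-st}\varphi(t)\,dt$$
is concave and increases from $0$ to $\infty$.

**Policy.** A policy with budget $K$ is a predictable, possibly randomized process of edge sets $S(t)$ with $c(S(t))\le K$. The event counts $X(t)\in\mathbb N^N$ have intensity
$$\lambda(t)=\mu+\int_{(0,t)}\varphi(t-s)\,W_{S(s)}\,dX(s).$$
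A *schedule* is a policy that is a deterministic function of time. Under a schedule, $x=\mathbb E\lambda$ is the unique locally bounded solution of the mean-field equation
$$x(t)=\mu+\int_0^t\varphi(v)\,W_{S(t-v)}\,x(t-v)\,dv.\tag{1}$$

**Objective.** The event rates are $m_i=\limsup_{T\to\infty}\mathbb EX_i(T)/T$. A policy *stabilizes* the network if all of them are finite. A fixed cut $S$ stabilizes exactly when the spectral radius satisfies $\rho(W_S)<1$, and then $m=(I-W_S)^{-1}\mu$ (Hawkes, 1971).

**Gap.** For $\Lambda>1$, let $\mathrm{OPT}_\Lambda=\min\{c(S):\rho(W_S)<\Lambda\}$. This is the cost of stabilizing $W/\Lambda$ with a fixed cut. Define
$$G(N,\Lambda)=\sup\ \mathrm{OPT}_\Lambda/K,$$
where the supremum is over networks with at most $N$ nodes and budgets $K>0$ for which some schedule stabilizes $W$.

Define $G^\eta(N,\Lambda)$ in the same way, allowing all policies but only networks with $W_{ij}\le\eta\mu_i$. Scaling $\mu$ only scales the solution of (1), so $G\le G^\eta$ for every $\eta>0$. A single loop of weight $\Lambda$ shows that $G\ge1$.

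Some slack is necessary for any bound below $N$. Take $N$ isolated loops of unit weight and cost, with $\varphi(t)=e^{-t}$. Closing them in rotation stabilizes with $K=1$, while $\rho(W_S)<1$ requires all $N$.

**Kernel assumptions.** We use two conditions.

- **(A)** $\varphi$ is the density of $E+Z$, where $E$ is exponential and $Z\ge0$ is an independent latency with an arbitrary law $\nu$. We choose the time unit so that $E$ has mean one.
- **(B)** $\int e^{\sigma t}\varphi(t)\,dt<\infty$ for some $\sigma>0$.

A density that is $C^1$ on $[0,\infty)$ with $\varphi'\ge-\kappa\varphi$ satisfies (A). Indeed, after rescaling to $\kappa=1$, take $\nu=\varphi(0)\delta_0+(\varphi+\varphi')\,dt$.

## 3 From Policies to Fixed Cuts

### 3.1 Sampled Cuts: Exponential and Erlang Kernels

The following procedure needs only the ability to simulate the policy.

> **Algorithm 1: Sampled Cut** (parameters $k,L,T$)
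>
> 1. Draw $\tau$ uniformly from $[0,T]$. Run the policy $L$ times independently and record the $L$ actions at time $\tau$.
> 2. Perform step 1 independently $k$ times.
> 3. Return the union $S$ of the recorded actions. It has cost at most $kLK$.

For a schedule, take $L=1$ and $\beta=1$. For a general policy on a network with $W_{ij}\le\eta\mu_i$, put $\beta=1+\eta/(2L)$.

**Theorem 1 (Guarantee of the Sampled Cut).** *Let $\varphi(t)=t^{\alpha-1}e^{-t}/(\alpha-1)!$ for an integer $\alpha\ge1$, and let the policy be stabilizing. As $T\to\infty$,*
$$\mathbb P\big(\rho(W_S)\ge\Lambda\big)\le N(\beta/\Lambda)^{k/\alpha}+o(1).$$
*Moreover, with probability at least $1-N(\beta/\Lambda)^{k/\alpha}-N\Lambda^{-k}-o(1)$, both $\rho(W_S)<\Lambda$ and*
$$(I-W_S/\Lambda)^{-1}\mu\le\Lambda m\quad\text{coordinatewise.}$$

The last inequality compares the event rates of the fixed cut on $W/\Lambda$ with those of the policy on $W$. For $\Lambda=1+\varepsilon\le2$, a schedule needs $O(\alpha\varepsilon^{-1}\log N)$ samples. A feedback policy needs a further factor $L=\lceil\eta/\varepsilon\rceil$.

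### 3.2 General Kernels: The Laplace Exponent

By the Euler–Lotka relation, $e^{\Psi(s)}$ is the amplification per generation that produces growth rate $s$ (Wallinga and Lipsitch, 2007). Under (A), intensities decay at a bounded rate. A stable node can therefore grow at rate $s$ for only an $O(1/s)$ fraction of the time. At a typical instant, the fastest of the $N$ nodes grows at rate $O(N)$. This suggests the scale $\Psi(N)$.

**Theorem 2 (Upper Bounds on the Gap).** *Assume (A), and fix $\Lambda>1$ and $\eta>0$. There is $C=C(\varphi,\Lambda,\eta)$ such that:*

1. *$G^\eta(N,\Lambda)\le C\min\{N,\ \Psi(N)\log N\}$.*
2. *If $\Psi(s)=O(s^\zeta)$ for some $\zeta<1$, then $G^\eta(N,\Lambda)\le C\,\Gamma_N\log N$, where $\Gamma_N=\max_{2\le s\le N}\Psi(s)/\log s$.*
3. *Restricted to networks with symmetric weights and costs, the gap $G^\eta$ is at most $C$.*

## 4 Making Time Variation Pay: Travelling Closures

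Our lower bound uses a directed ring with shortcuts at dyadic scales. A wave of activity runs around the ring, and the schedule closes only the shortcuts that span its front. To outrun the front, excitation must cross ring edges unusually fast, which is unlikely. A fixed cut cannot exploit this, because excitation can cross it at leisure.

**Theorem 3 (Lower Bound on the Gap).** *Assume (B) and fix $\Lambda_0>1$. As $N\to\infty$, uniformly in $\Lambda\ge\Lambda_0$,*
$$G(N,\Lambda)\ge(1-o(1))\,\frac{\Psi(N/\log^3N)}{\log\Lambda}.$$
*If also $\varphi$ vanishes near zero, then $G(N,\Lambda)=\Omega(N)$ for each fixed $\Lambda>1$.*

Assumption (A) cannot simply be dropped from Theorem 2. If the kernel forgets faster than exponentially, one long closure cancels a much longer period of growth.

**Theorem 4 (Fast Forgetting).** *For every kernel and every $\Lambda>1$, we have $G(N,\Lambda)\le N$. Equality holds if $\int e^{\sigma t}\varphi(t)\,dt<\infty$ for all $\sigma$.*

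## 5 Evaluating the Gap on Common Kernels

**Corollary 1 (Laplace Exponent Law).** *Assume (A) and (B), and fix $\Lambda>1$ and $\eta>0$. There are $c_0,C>0$ such that, for large $N$,*
$$c_0\,\Psi(N)/\log^3N\ \le\ G(N,\Lambda)\ \le\ G^\eta(N,\Lambda)\ \le\ C\,\Psi(N)\log N.$$
*Each of the two gaps is $O(\log N)$ if and only if $\Phi(\delta)\ge\delta^{C'}$ for some $C'$ and all small $\delta$.*

**Corollary 2 (Sharp Constants).** *For the Erlang kernel of shape $\alpha$ and fixed $\Lambda>1$,*
$$G(N,\Lambda)=(\alpha+o(1))\,\frac{\log N}{\log\Lambda}.$$
*For the exponential kernel and any fixed $k\ge1$, every stabilizing schedule has $k$ actions whose union $S$ satisfies*
$$\rho(W_S)\le N^{1/k}.$$
*The exponent $1/k$ cannot be lowered, even if all cuts of cost at most $kK$ are allowed.*

| Kernel | $G(N,\Lambda)$ for fixed $\Lambda>1$ |
|---|---|
| Exponential | $(1+o(1))\log N/\log\Lambda$ |
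| Gamma, shape at least 1 | $\Theta(\log N)$ |
| Inverse Gaussian | $\sqrt N$, up to polylogarithmic factors |
| Exponential after a fixed positive delay | $\Theta(N)$ |
| Compactly supported | exactly $N$ |
| Power law $\propto(1+t)^{-p}$, $p>1$ | $O(\log N)$ (upper bound only) |

## 6 Conclusions

For linear Hawkes processes satisfying (A) and (B), the Laplace exponent of the kernel determines the worst-case value of dynamic edge intervention, up to polylogarithmic factors. With the exponential kernel, a policy can be replaced by logarithmically many of its own actions, up to the slack. On directed networks, a fixed delay of any positive length raises the worst-case saving from logarithmic to linear in $N$.

## Appendix A. Related Work

**Steering Point Processes and Epidemics.** Farajtabar et al. (2016) and Zarezade et al. (2018) steer Hawkes processes through added intensities. Our budgeted edge actions come from Song et al. (2024). Saha et al. (2015) give algorithms for finding a fixed cut, with the best fixed cut as the benchmark. Drakopoulos et al. (2014) study dynamic curing in the SIS model, where the relevant parameter is cutwidth.

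**Time-Varying Positive Systems.** The closest comparisons we know are in the survey of Mierczyński (2014). The growth rate of a periodic cooperative system is at least that of its entrywise minimum over *all* times (Proposition II.4 there). It is also at least that of its time average, if only *diagonal* entries vary (Theorem II.9). Neither statement controls the budget when edges are switched.

Guglielmi et al. (2014) and Maiale (2026) compute bounds on the best growth rate of a given switched system. Hindes et al. (2020) and Sejunti et al. (2024) exhibit benefits of periodic switching in epidemic models. Speidel et al. (2016) give evidence that time variation can instead promote spreading, which is in the spirit of Theorem 2(3). We know of no earlier determination of the worst-case budget gap.

**Borrowed Techniques.** Combining positive vectors by geometric means is the idea behind Kingman's (1961) log-convexity theorem. Averaging a logarithmic derivative appears in the proof of Theorem II.9 in Mierczyński (2014), and pairing opposite edges appears in Theorem II.6 there. Sampling logarithmically many strategies follows Althöfer (1994) and Lipton and Young (1994). Our shortcuts are laid out as in a skip list.

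## Appendix B. Limitations

We treat linear, continuous-time processes with one common kernel. The results do not cover the neural dynamics of Song et al. The gap is a worst case over networks and concerns long-run behavior. Algorithm 1 converts a given policy and does not find one, and the required $T$ depends on that policy. Sharp constants are proved for schedules, and the dependence on $\eta$ is not optimized. For heavy-tailed kernels we prove only upper bounds.

## Appendix C. Technical Details of the Upper Bounds

Fix a stabilizing policy. In this appendix, $o(1)$ and $O(T)$ refer to $T\to\infty$ with everything else fixed. Vector inequalities are coordinatewise.

Run $L$ independent copies $(X^l,\lambda^l,S^l)$ and set
$$S^*(t)=\bigcup_lS^l(t),\qquad x(t)=\frac1L\sum_l\lambda^l(t),\qquad b(t)=\mu+\frac1L\sum_lW_{S^l(t)}\lambda^l(t).$$
Under (A), also set $y(t)=\mu$ for $t\le0$, and for $t>0$ set
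$$y(t)=\mu+\frac1L\sum_l\int_{(0,t]}e^{-(t-s)}W_{S^l(s)}\,dX^l(s).$$
For a schedule, take $L=1$ and replace $x,b,y$ by their expectations. In both cases,
$$\mu+W_{S^*(t)}\,x(t)\le b(t).\tag{2}$$
Under (A), $x(t)=\int y(t-v)\,\nu(dv)$ for almost every $t$. Put $u_i=\log(y_i/\mu_i)\ge0$. The function $u_i(t)+t$ is nondecreasing.

A *snapshot* consists of these quantities at an independent uniform time $\tau\in[0,T]$. We often omit the argument $\tau$.

**Lemma 1 (Snapshot Averages).** *For every kernel, $\mathbb Eb_i\le m_i+o(1)$. Under (A), also*
$$\sup_{t\le T}\mathbb Ey_i(t)=O(T),\qquad\sup_{t\le T}\mathbb Eu_i(t)=o(T),\qquad\mathbb E[b_i/y_i]\le\beta+o(1).$$

*Proof.* By compensation, $\mathbb Ex_i(t)-\mu_i=\int_0^t\varphi(t-s)(\mathbb Eb_i(s)-\mu_i)\,ds$. Integrating up to $T+v$ gives
$$\mathbb EX_i(T+v)-\mu_i\cdot(T+v)\ge\Phi(v)\int_0^T(\mathbb Eb_i(s)-\mu_i)\,ds.$$
Divide by $T$, let $T\to\infty$, and then let $v\to\infty$. This proves the first claim.

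For $t\le T$ we get $\mathbb Ey_i(t)\le\mu_i+\int_0^T\mathbb Eb_i(s)\,ds=O(T)$. Jensen's inequality then gives the bound on $u_i$.

For a schedule, $u_i'=b_i/y_i-1$, and the last claim follows by integration. For a general policy, there are almost surely no simultaneous events, so
$$u_i(T)=\int_0^T\Big(\frac{\mu_i}{y_i(t)}-1\Big)dt+\sum_{l,j}\int_{(0,T]}\log\Big(1+\frac{(W_{S^l(t)})_{ij}}{L\,y_i(t-)}\Big)dX^l_j(t).$$
The fraction inside the logarithm is at most $\eta/L$. For $0\le z\le\eta/L$ we have $\log(1+z)\ge z/(1+z/2)\ge z/\beta$. The integrands are predictable, so
$$\mathbb Eu_i(T)\ge\mathbb E\int_0^T\Big(\frac{b_i(t)}{\beta\,y_i(t)}-1\Big)dt.$$
Dividing by $T$ finishes the proof. ∎

**Lemma 2 (Merging Snapshots).** *Let $(S_r,x_r,b_r)$, $r\le k$, satisfy $\mu+W_{S_r}x_r\le b_r$ with $x_r>0$. Let $S=\bigcup_rS_r$, and let $\bar x,\bar b$ be the coordinatewise geometric means with weights $\pi_r\ge0$ summing to one. If $\bar b\le\Lambda\bar x$, then $\rho(W_S)<\Lambda$ and $(I-W_S/\Lambda)^{-1}\mu\le\bar b$.*

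*Proof.* Since $W_S\le W_{S_r}$, Hölder's inequality gives
$$\mu_i+(W_S\bar x)_i\le\prod_r\big(\mu_i+(W_Sx_r)_i\big)^{\pi_r}\le\bar b_i.$$
Hence $\mu+W_S\bar b/\Lambda\le\bar b$. As $\mu>0$, we get $W_S\bar b<\Lambda\bar b$ in every coordinate, so $\rho(W_S)<\Lambda$. Now multiply $\mu\le(I-W_S/\Lambda)\bar b$ by the nonnegative matrix $(I-W_S/\Lambda)^{-1}$. ∎

**Lemma 3 ($N$ Snapshots).** *If $\mathbb E\log(b_i/x_i)\le\log\Lambda$ for all $i$, then the union $S$ of the edge sets of some $N$ snapshots has $\rho(W_S)<\Lambda$.*

*Proof.* The vector $R=(\log(b_i/x_i))_i$ is integrable, because $b,x\ge\mu$ have finite means. Its mean is therefore a convex combination of finitely many of its values.

Move from $\mathbb ER$ in direction $-(1,\dots,1)$ to the last point in the convex hull of these values. This point lies in a supporting hyperplane of the hull. By Carathéodory's theorem in dimension $N-1$, it is a convex combination of at most $N$ values. Its coordinates are at most $\log\Lambda$, so Lemma 2 applies. ∎

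**Proof of Theorem 1.** Put $y^{(0)}=b$ and $y^{(1)}=y$. For $1\le r<\alpha$, define $y^{(r+1)}$ by
$$\tfrac{d}{dt}y^{(r+1)}=y^{(r)}-y^{(r+1)},\qquad y^{(r+1)}(0)=\mu.$$
Then $y^{(\alpha)}=x$ almost everywhere. Each $y^{(r+1)}$ is an average of past values of $y$, so $\mathbb Ey_i^{(r+1)}(T)=O(T)$. Integrating the derivative of $\log y_i^{(r+1)}$ gives $\mathbb E[y_i^{(r)}/y_i^{(r+1)}]\le1+o(1)$ for $r\ge1$.

By Hölder's inequality and Lemma 1,
$$\mathbb E\big[(b_i/x_i)^{1/\alpha}\big]\le\prod_{r=0}^{\alpha-1}\Big(\mathbb E\big[y_i^{(r)}/y_i^{(r+1)}\big]\Big)^{1/\alpha}\le\beta^{1/\alpha}+o(1).$$
Take $k$ independent snapshots with equal weights. Markov's inequality, applied to the product over snapshots, gives
$$\mathbb P(\bar b_i>\Lambda\bar x_i)\le(\beta/\Lambda)^{k/\alpha}+o(1),\qquad\mathbb P(\bar b_i>\Lambda m_i)\le\Lambda^{-k}+o(1).$$
A union bound over $i$ and Lemma 2 prove both claims. ∎

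For a general latency law, we need a different comparison of $x$ with $y$. Put
$$\xi=\min\{1,\tfrac16\log\Lambda\},\qquad L=\lceil\eta/\xi\rceil,$$
so that $\beta\le e^{\xi/2}$. Choose $v_0\ge1$ with $\nu([0,v_0])\ge e^{-\xi}$, and let $\nu_0$ be $\nu$ conditioned on $[0,v_0]$. Define
$$D_i(t)=-\log\int e^{u_i(t-v)-u_i(t)}\,\nu_0(dv),\qquad s_i(t)=\sup_{v>0}\frac{u_i(t)-u_i(t-v)}v\ \ge0.$$

**Lemma 4 (Effect of Latency).** *Under (A), a snapshot satisfies*
$$x_i\ge e^{-\xi-D_i}y_i,\qquad-v_0\le D_i\le\Psi(s_i),\qquad\mathbb ED_i\le o(1).$$
*For all large $T$, we have $\mathbb P(s_i>s)\le3/s$ for every $s>0$.*

*Proof.* The first inequality follows from $\nu\ge e^{-\xi}\nu_0$. Next,
$$-s_iv\le u_i(t-v)-u_i(t)\le v.$$
The right inequality gives $D_i\ge-v_0$. The left gives $D_i\le-\log\int e^{-s_iv}\nu_0(dv)\le\Psi(s_i)$, because $\nu_0$ is stochastically smaller than $E+Z$.

By Jensen's inequality, $D_i(t)\le\int(u_i(t)-u_i(t-v))\,\nu_0(dv)$. The integral over $t$ telescopes:
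$$\int_0^TD_i(t)\,dt\le\int_{T-v_0}^Tu_i(t)\,dt.$$
The right side has expectation $o(T)$ by Lemma 1.

Finally, $s_i$ is at most the uncentered Hardy–Littlewood maximal function of the positive measure $du_i+dt$ on $(0,T]$. For a measure of mass $A$ on the line, that function exceeds $s$ on a set of length at most $2A/s$. Here $A=u_i(T)+T$, so $\mathbb P(s_i>s)\le(2+o(1))/s$ uniformly in $s$. ∎

**Proof of Theorem 2.** Take $T$ large. Constants depend only on $\varphi,\Lambda,\eta$.

*The bound $CN$.* Lemmas 1 and 4 give $\mathbb E\log(b_i/x_i)\le\log\beta+\xi+o(1)\le\log\Lambda$. Lemma 3 yields a cut of cost at most $NLK$.

*The bounds involving $\Psi$.* Let $p=\xi/(4v_0)$. By Lemma 4, the event $\mathcal A=\{\max_is_i\le3N/p\}$ has probability at least $1-p$. Write $\mathbb E'$ for expectation conditioned on $\mathcal A$. Since $D_i\ge-v_0$,
$$\mathbb E'D_i\le\frac{pv_0+o(1)}{1-p}\le\xi,\qquad\mathbb E'[b_i/y_i]\le\frac{\beta+o(1)}{1-p}\le e^\xi.$$
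Suppose that $\theta\in(0,1]$ satisfies, for all $i$,
$$\theta\,\mathbb E'\big[D_i^2e^{\theta|D_i|}\big]\le2\xi.\tag{3}$$
From $e^z\le1+z+\frac12z^2e^{|z|}$ we get $\mathbb E'e^{\theta D_i}\le e^{2\theta\xi}$.

Draw $k=\lceil\log(4N)/(\theta\xi)\rceil$ independent conditioned snapshots. By Markov's inequality, the average of $D_i$ exceeds $3\xi$ with probability at most $1/(4N)$. The same bound holds for the probability that the geometric mean of $b_i/y_i$ exceeds $e^{2\xi}$.

With probability at least $1/2$, none of these $2N$ events occurs. Then $\bar b\le e^{6\xi}\bar x\le\Lambda\bar x$. Lemma 2 gives
$$\mathrm{OPT}_\Lambda\le kLK\le C\theta^{-1}K\log N.$$

It remains to choose $\theta$. Under (A), $\Psi(s)\ge\log(1+s)$, so $\Psi(N)\ge1$ and $\Gamma_N\ge1$. By concavity, $\Psi(3N/p)\le(3/p)\Psi(N)$.

For part 1, we have $|D_i|\le C\Psi(N)$ on $\mathcal A$, and $\mathbb E'|D_i|\le\xi+2v_0$. So (3) holds with $\theta=c_0/\Psi(N)$ for a small constant $c_0$.

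For part 2, on $\mathcal A$ we have both $|D_i|\le C\Gamma_N\log(2+s_i)$ and $|D_i|\le C(2+s_i)^\zeta$. With $\theta=c_0/\Gamma_N$, the left side of (3) is at most
$$c_0C^2\,\mathbb E'\big[(2+s_i)^{\zeta+c_0C}\log(2+s_i)\big].$$
Once $\zeta+c_0C\le(1+\zeta)/2$, the tail bound of Lemma 4 bounds this expectation by a constant. So (3) holds for small $c_0$.

*Symmetric networks.* Let $\omega_{ij}$ be the indicator that neither $ij$ nor $ji$ lies in $S^*(\tau)$. Put
$$\theta=\frac{\xi}{2(1+v_0)},\qquad S=\{ij:\mathbb P(\omega_{ij}=0)>\theta\}.$$
Then $c(S)\le2LK/\theta$, and $W_S$ is symmetric. Let $z\ge0$ be a unit vector with $z^\top W_Sz=\rho(W_S)$.

Pair the terms $ij$ and $ji$, and use the arithmetic–geometric mean inequality. Then apply Lemma 4 and $e^{-t}\ge1-t$:
$$\begin{aligned}\sum_iz_i^2\frac{b_i}{y_i}&\ge\sum_{i,j}(W_S)_{ij}\,\omega_{ij}\,z_iz_j\sqrt{\frac{x_ix_j}{y_iy_j}}\\&\ge e^{-\xi}\sum_{i,j}(W_S)_{ij}\,z_iz_j\,\omega_{ij}\Big(1-\frac{D_i+D_j}2\Big).\end{aligned}$$
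The last parenthesis is at most $1+v_0$ and has mean at least $1-o(1)$. Taking expectations gives
$$\beta+o(1)\ge e^{-\xi}\big(1-\xi/2-o(1)\big)\rho(W_S).$$
Hence $\rho(W_S)<e^{3\xi}<\Lambda$ for large $T$. ∎

## Appendix D. Technical Details of the Lower Bounds

**Lemma 5 (Stability Certificate).** *Let a schedule be defined for all real times. Suppose that $f:\mathbb R\to\mathbb R^N$ is measurable and bounded above and below by positive constants, and that for some $\theta<1$ and all $t$,*
$$\int_0^\infty\varphi(v)\,W_{S(t-v)}f(t-v)\,dv\le\theta f(t).$$
*Then the schedule stabilizes, for every $\mu$.*

*Proof.* Choose $C$ with $\mu\le C(1-\theta)f$. The Picard iterates of (1), started from zero, stay below $Cf$ and increase to $x$. ∎

Assume (B). Fix $\xi\in(0,1/10]$, and choose $\sigma\in(0,1]$ with $\int e^{\sigma v}\varphi(v)\,dv\le1+\xi$. Put
$$w=1-5\xi,\qquad a=\log(\Lambda/w),$$
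so that $5\xi\le a\le\log\Lambda+10\xi$.

**Proposition 1 (Travelling Closure).** *Let $\delta\in(0,1]$ and $B\ge\max\{1,a\}$ satisfy $e^B\Phi(\delta)\le\xi$. There is a network with at most*
$$C_{\varphi,\xi}\,(B/\delta)\log^2(2+a/\delta)$$
*nodes, and a stabilizing schedule of budget $K$, such that $\mathrm{OPT}_\Lambda/K\ge(1-4\xi)B/a$.*

*Proof.* **Parameters.** Let $M$ be the least integer with $2^M\ge a/(\xi\sigma\delta)$. Then $M\ge3$. Set
$$g=1+\Big\lceil\frac{\log(M/\xi)}a\Big\rceil,\qquad h=\Big\lceil\frac M\xi\Big\rceil,\qquad U=\Big\lceil\frac{\xi hB}a\Big\rceil,$$
$$n=Ug2^M,\qquad\gamma=\frac{ghB}n,\qquad q=\Lambda e^{-ga}.$$
These choices give
$$3\le U\le\frac{2\xi hB}{a},\qquad\gamma\le\sigma\delta,\qquad gh=\frac{\gamma n}{B}\le n,\qquad Mq\le\xi.$$
Also $n\le4ghB/(\sigma\delta)$. Since $g,h\le C_\xi M$, this is the claimed bound on the number of nodes.

**Network.** The nodes are $\mathbb Z/n\mathbb Z$. Each *ring edge* $i-1\to i$ has weight $we^\gamma$ and cost $hB/a$.

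For $0\le r\le M$, the multiples of $\ell=g2^r$ divide the ring into *blocks* of length $\ell$. Each block with $r\ge1$ has a *shortcut* from its start to its end, of weight $qe^{\gamma\ell}$ and cost $1$. At most $M$ shortcuts enter any node.

**Every good fixed cut is expensive.** Let $\rho(W_S)<\Lambda$. If $S$ contains a ring edge, it costs at least $hB/a$. So suppose that it contains only shortcuts.

Start from the $U$ longest blocks, and repeatedly halve any block whose shortcut lies in $S$. Each halving uses a different element of $S$. We end with at most $U+|S|$ blocks, each of which has an intact shortcut or has length $g$.

Go around the ring, crossing each block by its shortcut or by its $g$ ring edges. In the matrix $W_S/\Lambda$, a block of length $\ell$ contributes the factor $e^{\gamma\ell-ga}$ in either case. The product of the weights on this cycle is therefore at least
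$$\exp\big(ghB-(U+|S|)\,ga\big).$$
This product is below one, because $\rho(W_S/\Lambda)<1$. Hence $|S|>hB/a-U$, and so
$$\mathrm{OPT}_\Lambda\ge(1-2\xi)\,hB/a.\tag{4}$$

**The schedule is cheap.** Let $H:\mathbb R\to\mathbb R$ be continuous, with slope $B$ on $[0,gh]+n\mathbb Z$ and slope zero elsewhere. Then $H(z)-\gamma z$ has period $n$. Put $z_i(t)=t/\delta-i$.

At time $t$, close the shortcut of length $\ell$ into $i$ exactly when $H(z_i(t)+\ell)\ne H(z_i(t))$. Never close a ring edge.

The block of a closed shortcut meets the arc $t/\delta-[0,gh]$ of the ring. At most $gh/\ell+2$ blocks of length $\ell$ meet this arc. The cost at any time is thus at most
$$\sum_{r=1}^M(h2^{-r}+2)\le h+2M\le(1+2\xi)h=:K.\tag{5}$$

**The schedule stabilizes.** Let $f_i(t)=\exp\big(H(z_i(t))-\gamma z_i(t)\big)$. By periodicity, $f$ is well defined on the ring, and is bounded above and below by positive constants.

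Fix $i$ and $t$, and write $z=z_i(t)$. For an edge of length $\ell$ into $i$, the bound $\gamma\le\sigma\delta$ gives
$$\frac{e^{\gamma\ell}f_{i-\ell}(t-v)}{f_i(t)}\le e^{\sigma v}\exp\big(H(z+\ell-v/\delta)-H(z)\big).$$
We bound the last exponential in three cases.

- For a shortcut that is open at time $t-v$, we have $H(z+\ell-v/\delta)=H(z-v/\delta)\le H(z)$. The exponential is at most $1$.
- For the ring edge and $v\ge\delta$, it is at most $1$, because $H$ is nondecreasing.
- For the ring edge and $v<\delta$, it is at most $e^B$, because $H$ is $B$-Lipschitz.

Summing over the edges into $i$,
$$\begin{aligned}\frac1{f_i(t)}\int_0^\infty\varphi(v)\big(W_{S(t-v)}f(t-v)\big)_i\,dv&\le(w+Mq)(1+\xi)+e^{\sigma\delta}e^B\Phi(\delta)\\&\le1-3\xi+e\xi<1.\end{aligned}$$
Lemma 5 applies. Dividing (4) by (5) finishes the proof. ∎

**Proof of Theorem 3.** Put
$$s=N/\log^3N,\qquad\delta=\min\{1,\ \xi\Psi(s)/s\},\qquad B=(1-2\xi)\Psi(s).$$
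Markov's inequality gives $\Phi(\delta)\le e^{s\delta-\Psi(s)}$. For large $N$ we therefore have $e^B\Phi(\delta)\le e^{-\xi\Psi(s)}\le\xi$ and $B\ge1$. By concavity, $\Psi(s)\le s\Psi(1)$, so $B/\delta\le C_{\varphi,\xi}\,s$.

If $B\ge a$, Proposition 1 uses $O(s\log^2s)$ nodes. This is at most $N$ beyond a threshold independent of $\Lambda$, and we obtain $G\ge(1-4\xi)B/a$. If $B<a$, the same inequality follows from $G\ge1$. In both cases,
$$G(N,\Lambda)\ge\frac{(1-6\xi)\,\Psi(s)}{\log\Lambda+10\xi}.$$
Since $\xi$ is arbitrary, the first claim follows.

If $\Phi(\delta)=0$ for some fixed $\delta\in(0,1]$, apply Proposition 1 with $B$ a small constant multiple of $N$. ∎

**Proof of Theorem 4.** *Upper bound.* Take a stabilizing schedule, with $x$ and $b$ as in Appendix C. Extend $b$ by $\mu$ to negative times, so that $x(t)=\int\varphi(v)b(t-v)\,dv$. Let $\psi=\log(b_i/\mu_i)\ge0$. Jensen's inequality gives
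$$\int_0^T\log\frac{b_i(t)}{x_i(t)}\,dt\le\int_0^T\psi(t)\big(1-\Phi(T-t)\big)\,dt.$$
Since $\psi^2\le b_i/\mu_i$, Lemma 1 gives $\int_0^T\psi^2=O(T)$. Also $\int_0^T(1-\Phi)^2=o(T)$. By Cauchy–Schwarz, the right side is $o(T)$. Lemma 3 now gives $\mathrm{OPT}_\Lambda\le NK$.

*Lower bound.* Take $N$ isolated loops of weight $\Lambda$ and unit cost, so that $\mathrm{OPT}_\Lambda=N$. Close them in rotation, each for a slot of length $\Delta$. This uses $K=1$.

Choose $s$ with $\Lambda e^{-\Psi(s)}\le1/4$. Let $A_i(t)\in[0,N\Delta)$ be the time since loop $i$ last reopened, and put $f_i(t)=e^{sA_i(t)}$.

If the loop is open at time $t-v$, then either $v\le A_i(t)$ or $v\ge\Delta$. In the first case, $f_i(t-v)=e^{-sv}f_i(t)$. The inequality of Lemma 5 therefore holds with
$$\theta=\tfrac14+\Lambda e^{sN\Delta}\big(1-\Phi(\Delta)\big).$$
If all exponential moments are finite, then $\theta<1$ for large $\Delta$. ∎

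## Appendix E. Technical Details of the Corollaries

**Proof of Corollary 1.** The displayed bounds follow from Theorems 2 and 3, since concavity gives $\Psi(N/\log^3N)\ge\Psi(N)/\log^3N$.

By Theorem 2(2) and Theorem 3, each gap is $O(\log N)$ exactly when $\Psi(s)=O(\log s)$. This is equivalent to the stated condition on $\Phi$, because
$$e^{-\Psi(s)}\ge\Phi(1/s)/e\qquad\text{and}\qquad\Phi(\delta)\ge e^{-\Psi(\delta^{-2})}-e^{-1/\delta}.\qquad∎$$

**Proof of Corollary 2.** Theorem 1 gives $G\le\lfloor\alpha\log N/\log\Lambda\rfloor+1$. Since $\Psi(s)=\alpha\log(1+s)$, Theorem 3 gives the matching lower bound.

Now let $\alpha=1$. For every $\Lambda>N^{1/k}$, Theorem 1 supplies $k$ actions whose union has $\rho(W_S)<\Lambda$. There are finitely many edge sets, so one such union has $\rho(W_S)\le N^{1/k}$.

Conversely, let $\Lambda=N^{1/k-\varepsilon}$ with $0<\varepsilon<1/k$. Theorem 3 is uniform in $\Lambda$, so $G(N,\Lambda)>k$ for large $N$. Hence some network is stabilized by a schedule of budget $K$, while every cut of cost at most $kK$ has $\rho(W_S)\ge N^{1/k-\varepsilon}$. ∎
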